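# IMPROVED CONVERGENCE RATES FOR RANK-ONE CONVEX ENVELOPES ON ROTATED GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dolzmann's algorithm for the rank-one convex envelope of a locally Lipschitz function $f:\mathbb M^{m\times n}\to\mathbb R$, $m,n\ge2$, which lies above a rank-one convex function and agrees with it outside a ball. On a randomly rotated grid of width $h$, the expected error at each point of the ball is $O(h^\theta)$ with $\theta=1/(3-\frac1m-\frac1n)$. No bound on the order of the laminates is assumed. Under such a bound the exponent rises to $M/(2M-2)$, $M=\max\{m,n\}$, which is optimal. Both estimates carry logarithmic factors if $m=n=2$. On a fixed grid with $m,n\ge3$ the worst-case error is at least $ch^{2/5}$, so for $3\times3$ matrices the rate $h^{3/7}$ cannot be reached without rotation.

**Key words.** rank-one convexity, laminates, error estimates, Diophantine approximation

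**AMS subject classifications.** 65N12, 65N15, 49J45

## 1. Introduction

A function $f$ on the space $\mathbb M^{m\times n}$ of real $m\times n$ matrices is rank-one convex if it is convex on every line whose direction has rank one. The largest such function below a given $f$ is its rank-one convex envelope $f^{rc}$. How accurately can $f^{rc}$ be found by convexifying along the rank-one lines of a grid? The difficulty is that $f^{rc}(F)$ is an infimum over laminates with arbitrarily many splittings. If these are moved onto the grid one at a time, the errors add up.

The envelope matters in nonlinear elasticity and optimal design, where it bounds the relaxed energy from above and often coincides with it (see [Da], [KS]). Dolzmann [D] introduced an algorithm $\mathcal A$ that convexifies repeatedly along the rank-one lines of a uniform grid of width $h$. He proved convergence for continuous functions which lie above a rank-one convex function and agree with it outside a ball. We make this assumption throughout. If $f$ is locally Lipschitz and laminates with at most $N$ atoms suffice, his estimate gives an error of order $h^{1/(N+1)}$ on a coarse subgrid.

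For laminates of bounded order, Dolzmann and Walkington [DW] obtained the uniform rate $h^{1/3}$. Bartels [B] obtained the rate $h$ for a modified algorithm that interpolates between grid points; see [BKNPP] for a recent implementation. Oberman and Ruan [OR] proved convergence, without a rate, for a related finite difference scheme.

In this paper we leave $\mathcal A$ unchanged and rotate its grid by a random map $X\mapsto PXQ^T$, where $P\in SO(m)$ and $Q\in SO(n)$. For locally Lipschitz $f$ we prove the following bounds on the expected error at each point of the ball. Here $M=\max\{m,n\}$.

| | $2\times2$ | $3\times3$ | $m\times n$, $M\ge3$ |
|---|---|---|---|
| arbitrary laminates | $(h\log\frac1h)^{1/2}$ | $h^{3/7}$ | $h^{1/(3-1/m-1/n)}$ |
| bounded order | $h\log^2\frac1h$ | $h^{3/4}$ | $h^{M/(2M-2)}$ |

The first row improves the exponent $1/3$ in every dimension and also removes the bound on the order. It comes with a bound on the number of loops of the algorithm, and its exponents double for $C^{1,1}$ functions. The exponents in the second row are optimal for randomly rotated grids. For $2\times2$ matrices they match, up to logarithms, the rate of the modified algorithm in [B]; for larger matrices they remain below it.

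Every grid gives an upper bound for $f^{rc}$. Hence the minimum over $O(\log\frac1h)$ independent grids satisfies the same estimates in the maximum norm over the grid points, with high probability. For frame-indifferent isotropic functions one unrotated grid suffices.

The gain from rotation is not an artifact of the proof. For $m,n\ge3$ we construct uniformly Lipschitz functions, one for each $h$, whose error on the unrotated grid is at least $ch^{2/5}$. Note that $2/5<3/7$.

Several ideas are borrowed. Mollifying a discrete solution to get an error bound goes back to Krylov [K]. Writing a positive definite matrix in terms of lattice directions goes back to Motzkin and Wasow [MW]. Mirebeau [M1], [M2] averaged over grid orientations to estimate the size of anisotropic stencils and of discrete convexity constraints. Our lower bound combines products of positive parts, familiar from separate convexity [T], [MP], with Šverák's device [S] of penalizing the distance to a subspace with few rank-one directions.

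Section 2 contains notation and auxiliary lemmas. We recall the algorithm and state the theorems in section 3. The upper bounds are proved in section 4 and the lower bounds in section 5.

## 2. Preliminaries

Let $m,n\ge2$, $d=mn$, $M=\max\{m,n\}$ and $r\ge1$. We use the Euclidean norm and write $B_r$ for the closed ball about $0$. Constants $c,C>0$ depend only on $m,n,r$. The derivative in the direction $R$ is $\partial_R$, and
$$\Delta_Ru(X)=u(X+R)+u(X-R)-2u(X).$$

**DEFINITION 2.1.** Let $0<s\le2$. A continuous function $f:\mathbb M^{m\times n}\to\mathbb R$ belongs to $\mathcal F^s(r,L)$ if the following conditions hold.

(i) There is a rank-one convex function $g\le f$ with $f=g$ outside $B_r$, and $|f|,|g|\le L$ on $B_{4r}$.

(ii) For each $X\in B_{2r}$ there is a matrix $A_X$ such that
$$f(X+Z)\le f(X)+A_X\cdot Z+L|Z|^s\qquad\text{for }|Z|\le r.$$

We write $f\in\mathcal F^{\rm Lip}(r,L)$ if (i) holds and $f$ is $L$-Lipschitz on $B_{4r}$.

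Clearly $\mathcal F^{\rm Lip}(r,L)\subset\mathcal F^1(r,L)$. Minima of finitely many $C^{1,1}$ functions satisfy (ii) with $s=2$.

A *laminate* with barycenter $F$ is a measure $\nu$ obtained from the Dirac mass at $F$ by finitely many splittings. The $j$th splitting replaces an atom of mass $\mu_j$ at $X=\lambda_jX'+(1-\lambda_j)X''$ by atoms of masses $\mu_j\lambda_j$ and $\mu_j(1-\lambda_j)$ at $X'$ and $X''$. Here $0<\lambda_j<1$ and
$$X'-X''=t_j\,a_j\otimes b_j,\qquad t_j>0,\quad |a_j|=|b_j|=1 .$$
This increases the second moment by $w_j=\mu_j\lambda_j(1-\lambda_j)t_j^2$. If $\nu$ is supported in $B_r$, then all the segments $[X',X'']$ lie in $B_r$ and
$$\sum_jw_j\le r^2. \tag{2.1}$$

**LEMMA 2.2** (see [D, Lemma 2.4]). *If $f$ is continuous and satisfies Definition 2.1(i), then for $F\in B_r$*
$$f^{rc}(F)=\inf\Big\{\int f\,d\nu:\ \nu\text{ is a laminate in }B_r\text{ with barycenter }F\Big\}.$$

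We say that $f$ has *order at most $N$ at $F$* if laminates with at most $N-1$ splittings give the same infimum. The functions in the class $\mathcal E^N(B_r)$ of [D] have this property at all $F\in B_r$.

The next lemma converts second differences into second derivatives with no consistency error.

**LEMMA 2.3.** *There is a smooth radial probability density $\rho$ on $\mathbb M^{m\times n}$, decaying with all its derivatives like $O(|X|^{-d-3})$, such that $\rho_\sigma=\sigma^{-d}\rho(\cdot/\sigma)$ has the following property. If $u$ is continuous with at most linear growth, $|R|\le\sigma$, and $\Delta_Ru\ge-\gamma$ everywhere, then $\partial_R^2(\rho_\sigma*u)\ge-\gamma$.*

*Proof.* Take a real radial Schwartz function $\phi\neq0$ with $\hat\phi$ supported in $B_{1/2}$. Let $\rho$ be the multiple of $\phi^2*(1+|\cdot|)^{-d-3}$ with integral one. Then $\rho$ has the stated decay, $\hat\rho$ is supported in $B_1$, and
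$$\rho(X-Y)\le(1+|Y|)^{d+3}\rho(X). \tag{2.2}$$
The function $S(t)=2(1-\cos t)/t^2$ is smooth and positive on $[-2,2]$, with $S(0)=1$. Fix a smooth even cutoff $\chi$, supported in $B_2$ and equal to one on $B_1$. For $|R|\le1$ define the real function $k_R$ by
$$\hat k_R(\xi)=\chi(\xi)\big(S(R\cdot\xi)^{-1}-1\big).$$
As $R\to0$, $k_R$ tends to zero in the Schwartz space. Hence $\int|k_R(Y)|(1+|Y|)^{d+3}dY\le1$ for $|R|\le c$.

For these $R$, (2.2) shows that $\rho^R=\rho+k_R*\rho$ satisfies $0\le\rho^R\le2\rho$. Its Fourier transform is $\hat\rho(\xi)/S(R\cdot\xi)$. Thus $\rho^R$ is a probability density and $\partial_R^2\rho=\Delta_R\rho^R$, so that
$$\partial_R^2(\rho*u)=\rho^R*\Delta_Ru\ge-\gamma .$$
Replace $\rho$ by $\rho_{1/c}$ and rescale. $\square$

For a unit vector $a\in\mathbb R^m$ and $0<\delta\le1$ let
$$\eta(a,\delta)=\min_{p\in\mathbb Z^m\setminus\{0\}}\big((a\cdot p)^2+\delta^2|p|^2\big)^{1/2}.$$
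This function is continuous, increasing in $\delta$, and at least $\delta$. We use the same notation in $\mathbb R^n$, where the next lemma holds with $n$ in place of $m$. Put $C_1=3M^2$.

**LEMMA 2.4.** (i) *If a quadratic form $S$ on $\mathbb R^m$ is nonnegative at all $p\in\mathbb Z^m$ with $|p|\le C_1/\eta(a,\delta)$, then $S(a)+\delta^2\operatorname{tr}S\ge0$.*

(ii) *If $a$ is uniformly distributed on the sphere, then $\mathbb P(\eta(a,\delta)<t)\le Ct^m\delta^{1-m}$ for all $t>0$.*

*Proof.* (i) Let $A=(aa^T+\delta^2\mathrm{Id})^{1/2}$ and $T(x)=S(Ax)$. Then $\operatorname{tr}T=S(a)+\delta^2\operatorname{tr}S$. By the transference theorem [Ba], the covering radius of a lattice in $\mathbb R^m$, multiplied by the length of the shortest nonzero vector of its dual, is at most $m/2$. So the covering radius $\mu$ of $A^{-1}\mathbb Z^m$ is at most $m/(2\eta(a,\delta))$.

Given a unit vector $e$, choose $x\in A^{-1}\mathbb Z^m$ with $|x-3m\mu e|\le\mu$. Then $|Ax|\le\sqrt2(3m+1)\mu\le C_1/\eta(a,\delta)$. Hence $e'=x/(3m\mu)$ satisfies $T(e')\ge0$, and in the operator norm
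$$T(e)\ge-\|T\|\,|e-e'|\,|e+e'|\ge-\|T\|/m .$$
Thus $\|T\|$ is an eigenvalue of $T$, and the other $m-1$ eigenvalues are at least $-\|T\|/m$. This gives $\operatorname{tr}T\ge0$.

(ii) The probability is at most
$$\sum_{0<|p|<t/\delta}\mathbb P(|a\cdot p|<t)\le C\sum_{0<|p|<t/\delta}\frac t{|p|}\le Ct\,(t/\delta)^{m-1}.\qquad\square$$

## 3. Discretization and statement of the theorems

Throughout, $0<h\le h_0$, where $h_0$ is small and depends only on $m,n,r$. As in [D], the grid and the set of directions are
$$\mathcal G(h,r)=h\mathbb Z^{m\times n}\cap B_r,\qquad 
\mathcal R_{h,r}=\{h\,p\otimes q:\ p\in\mathbb Z^m,\ q\in\mathbb Z^n,\ |p|,|q|\le\sqrt{2r/h}\}.$$
The algorithm $\mathcal A$ starts from $f_0^h=f$ on $\mathcal G(h,2r)$. One loop visits, in a fixed order, all lines through grid points with directions in $\mathcal R_{h,r}$. On each line it replaces the current values by their convex envelope. We denote the result of $k$ loops by $f_k^h$ and the decreasing limit by $f^h=f_\infty^h$.

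The definition gives a *comparison principle*: if a grid function $u\le f$ is convex on all the visited lines, then $u\le f_k^h$ for all $k$. In particular $f^{rc}\le f_k^h$.

Let $I$ denote multilinear interpolation on $h\mathbb Z^{m\times n}$. For $\omega=(P,Q)\in SO(m)\times SO(n)$ write $\omega X=PXQ^T$. This map preserves norms and ranks. The output of $\mathcal A$ on the rotated grid is
$$f_k^{h,\omega}(F)=I\big[(f\circ\omega^{-1})_k^h\big](\omega F),\qquad F\in B_r,$$
and we put $f^{h,\omega}=f^{h,\omega}_\infty$. Interpolation is used only to read off the result. Since $Iu\ge u$ for separately convex $u$, we have
$$f_k^{h,\omega}\ge f^{rc}\quad\text{on }B_r\text{ for every }\omega. \tag{3.1}$$
The algorithm is nonexpansive in the maximum norm, so $f_k^{h,\omega}(F)$ is continuous in $\omega$. In the following statements $\omega$ is distributed according to Haar measure.

**THEOREM 3.1.** *Let $0<s\le2$ and $f\in\mathcal F^s(r,L)$. Put*
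$$\sigma_h=\begin{cases}(h|\log h|)^{1/2}&\text{if }m=n=2,\\ h^{1/(3-1/m-1/n)}&\text{otherwise.}\end{cases}$$
*Then for all $F\in B_r$ and $1\le k\le\infty$*
$$\mathbb E\,\big|f_k^{h,\omega}(F)-f^{rc}(F)\big|\le CL\big(\sigma_h^{\,s}+k^{-s/2}\big).$$

**THEOREM 3.2.** *Put $\tau_h=h|\log h|^2$ if $M=2$ and $\tau_h=h^{M/(2M-2)}$ if $M\ge3$.*

(i) *If $f\in\mathcal F^{\rm Lip}(r,L)$ has order at most $N$ at $F\in B_r$, then*
$$\mathbb E\,\big|f^{h,\omega}(F)-f^{rc}(F)\big|\le CLN\tau_h .$$

(ii) *For $r=2$ and some $L$ there is an $f\in\mathcal F^{\rm Lip}(r,L)$, independent of $h$ and of order at most $2$ at $F=0$, for which the left-hand side is at least $ch^{M/(2M-2)}$.*

These estimates imply uniform ones.

**COROLLARY 3.3.** *Let $f\in\mathcal F^s(r,L)$, and let $e$ be the right-hand side in Theorem 3.1.*

(i) *If $\omega_1,\dots,\omega_J$ are independent and $J\ge(d+1)\log_2(3r/h)$, then with probability at least $1-h$*
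$$\big\|\min_jf_k^{h,\omega_j}-f^{rc}\big\|_{\infty;\mathcal G(h,r)}\le2e .$$

(ii) *If $f\circ\omega=f$ for all $\omega$, then $\|If_k^h-f^{rc}\|_{L^1(B_r)}\le|B_r|\,e$ and*
$$0\le\min_\omega If_k^h(\omega F)-f^{rc}(F)\le e\qquad\text{for all }F\in B_r.$$

*If $f\in\mathcal F^{\rm Lip}(r,L)$ has order at most $N$ at all points of $B_r$, both statements hold for $k=\infty$ with $e=CLN\tau_h$.*

*Proof.* At a given point, each grid has error larger than $2e$ with probability at most $1/2$. By (3.1), the minimum has such an error with probability at most $2^{-J}$. There are at most $(3r/h)^d$ points, which proves (i). In (ii), $f_k^{h,\omega}(F)=If_k^h(\omega F)$ and $f^{rc}(\omega F)=f^{rc}(F)$. The first bound follows by integration over $F$, and the second holds because a minimum does not exceed a mean. $\square$

The last theorem concerns the unrotated grid.

**THEOREM 3.4.** *Let $m,n\ge3$ and $r=7$. There are $c,L>0$ such that for each $h\le h_0$ some $f\in\mathcal F^{\rm Lip}(r,L)$ has the following properties. Its restriction to $\mathcal G(h,2r)$ is convex on every rank-one line, so that $f^h=f$ on the grid, and*
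$$f^h(0)-f^{rc}(0)\ge ch^{2/5}.$$

*Remarks.*

(1) For $m=n=3$ and $s=1$, Theorem 3.4 shows that Theorem 3.1 becomes false if the expectation is replaced by a prescribed orientation.

(2) For a prescribed orientation, the proof of Theorem 3.1 gives only $h^{1/3}$ in place of $\sigma_h$. To see this, take $\sigma=C_1h^{1/3}$ in Lemma 4.2, so that $\delta(a,b)=\sigma$ for all $a,b$.

(3) Let $f\in\mathcal F^{\rm Lip}(r,L)$ and $m=n=2$. Up to logarithms, Corollary 3.3(i) reaches accuracy $\varepsilon$ with $\varepsilon^{-8}$ grid points in total. The rate $h^{1/3}$ calls for $\varepsilon^{-12}$ points.

(4) It is asked in [D, Section 3] whether a function that is rank-one convex on the grid has a rank-one convex extension. For $m,n\ge3$ the answer is no, even approximately. Let $f$ be as in Theorem 3.4, and let $\varphi$ be rank-one convex on $B_{2r}$ with $|\varphi-f|\le e$ on the grid. Then $\varphi\le I\varphi\le f+e+Ch$ on $B_r$. Lemma 2.2 gives $f(0)-e\le f^{rc}(0)+e+Ch$, and so $e\ge ch^{2/5}$.

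## 4. Convergence of the algorithm

By homogeneity we may assume $L=1$. We first pass to the infinite lattice. Let $\psi(X)=4|X|/r-13$. Define $\tilde f=\max\{f,\psi\}$ on $B_{4r}$ and $\tilde f=\psi$ elsewhere, and define $\tilde g$ in the same way. These functions equal $f$ and $g$ on $B_{3r}$, and both equal $\psi$ for $|X|\ge7r/2$. Thus $\tilde g$ is rank-one convex, $-1\le\tilde g\le\tilde f$, and $\tilde f=\tilde g$ outside $B_r$.

Definition 2.1 implies $|A_X|\le C$. Since $\tilde f$ grows linearly, we have for $X\in B_{2r}$ and all $Z$
$$\tilde f(X+Z)\le f(X)+A_X\cdot Z+C(|Z|^s+|Z|^2). \tag{4.1}$$
The operator $I$ has nonnegative weights and reproduces affine functions. Hence, for every $X$,
$$(\rho_\sigma*I\tilde f)(X)=\mathbb E\,\tilde f(X+\zeta),\qquad\mathbb E\,\zeta=0,\qquad\mathbb E|\zeta|^2\le C(\sigma+h)^2, \tag{4.2}$$
where the law of the random matrix $\zeta$ depends on $X$.

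Let $\mathcal D_h$ consist of all integer multiples of elements of $\mathcal R_{h,r}$ that have norm at most $r$, including $0$. On $h\mathbb Z^{m\times n}$ define
$$v_0=\tilde f,\qquad v_{k+1}(G)=\min_{R\in\mathcal D_h}\tfrac12\big(v_k(G+R)+v_k(G-R)\big).$$
Then $\tilde g\le v_{k+1}\le v_k\le\tilde f$, so $v_k=\tilde f$ outside $B_r$. The limit $v$ satisfies $\Delta_Rv\ge0$ for $R\in\mathcal D_h$. Since $I$ commutes with lattice translations,
$$\Delta_RIv\ge0\quad\text{on }\mathbb M^{m\times n}\text{ for all }R\in\mathcal D_h. \tag{4.3}$$
Also, $Iv$ is separately convex, because $he_i\otimes e_j\in\mathcal D_h$.

If $G\in\mathcal G(h,r)$ and $R\in\mathcal D_h\setminus\{0\}$, then $G\pm R\in\mathcal G(h,2r)$, and every loop of $\mathcal A$ visits the line through these points. By induction,
$$f_k^h\le v_k\quad\text{on }\mathcal G(h,2r). \tag{4.4}$$

The next two lemmas estimate $v_k-v$ and $Iv-f^{rc}$.

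**LEMMA 4.1.** *For $k\ge1$ we have $e_k:=\sup(v_k-v)\le C(k^{-s/2}+h^s)$.*

*Proof.* The sequence $e_k$ is nonincreasing and bounded by $2$. Let $\bar v=\frac1k\sum_{j=k}^{2k-1}v_j$. Summing the inequalities $\Delta_Rv_j\ge2(v_{j+1}-v_j)$ gives
$$\Delta_R\bar v\ge-2e_k/k\qquad\text{for }R\in\mathcal D_h. \tag{4.5}$$
Let $0<\sigma\le1$, $W=\rho_\sigma*I\bar v$ and $\beta=4e_k/(k\sigma^2)$. We claim that $\Delta_RW\ge-2\beta|R|^2$ for $R\in\mathcal D_h$. If $|R|\ge\sigma/2$, this follows directly from (4.5). If $0<|R|<\sigma/2$, apply Lemma 2.3 to an integer multiple of $R$ with norm in $[\sigma/2,\sigma]$. This yields $\partial_R^2W\ge-2\beta|R|^2$, and hence the claim.

By (4.1) and (4.2), the function
$$w=W+\beta(|X|^2-4r^2)-C(\sigma+h)^s$$
lies below $f$ on $B_{2r}$. It satisfies $\Delta_Rw\ge0$ for $R\in\mathcal D_h$. The induction that gave (4.4) therefore gives $w\le v$ on $\mathcal G(h,2r)$.

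Now let $G\in\mathcal G(h,r)$. We have $W(G)=\sum_Zc_Z\bar v(G+Z)$, where $(c_Z)$ is a probability distribution on the lattice. It is invariant under sign changes of single entries, and its second moment is at most $C(\sigma+h)^2$. If $|Z|\le r$, then $d$ applications of (4.5) show that the average of $\bar v(G+Z)$ over all sign changes is at least $\bar v(G)-de_k/k$. The remaining $Z$ have total weight at most $C(\sigma+h)^2$, and for them $\bar v(G+Z)\ge\bar v(G)-2$. Thus
$$v_{2k}(G)\le\bar v(G)\le W(G)+de_k/k+C(\sigma+h)^2 .$$
Together with $w\le v$ this gives
$$e_{2k}\le C(\sigma+h)^s+\frac{C\,e_k}{k\sigma^2}.$$
For $k\ge4C$ choose $\sigma^2=4C/k$. Then $e_{2k}\le C'(k^{-s/2}+h^s)+e_k/4$. Since $s\le2$, the assertion follows by induction for powers of two, and by monotonicity for all $k$. $\square$

For $C_1\sqrt h\le\sigma\le1$ and unit vectors $a\in\mathbb R^m$, $b\in\mathbb R^n$ define
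$$\delta(a,b)=\min\{\delta\in[\sigma,1]:\ \eta(a,\delta)\,\eta(b,\delta)\ge C_1^2h/\sigma\}. \tag{4.6}$$
The set is not empty, since it contains $1$.

**LEMMA 4.2.** *Let $C_1\sqrt h\le\sigma\le1$. For every laminate $\nu$ in $B_r$ with barycenter $F$,*
$$Iv(F)\le\int f\,d\nu+C\Big(\sigma^2+\sum_jw_j\,\delta(a_j,b_j)^2\Big)^{s/2}.$$

*Proof.* The function $V=\rho_\sigma*Iv$ is smooth and has linear growth. Since $Iv$ is separately convex and $\rho$ is even in each entry, $Iv\le V$.

Fix $a,b$ and let $\delta=\delta(a,b)$. Suppose that $p,q$ are integer vectors with $|p|\le C_1/\eta(a,\delta)$ and $|q|\le C_1/\eta(b,\delta)$. Then $|p|,|q|\le C_1/\sigma\le h^{-1/2}$, and $|hp\otimes q|\le\sigma$ by (4.6). So $hp\otimes q\in\mathcal D_h$, and (4.3) and Lemma 2.3 give $\partial^2_{p\otimes q}V\ge0$.

This expression is a quadratic form in each of $p$ and $q$. Applying Lemma 2.4(i) first in $p$ and then in $q$, we obtain
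$$\partial^2_{a\otimes b}V+\delta^2\sum_i\partial^2_{e_i\otimes b}V+\delta^2\sum_l\partial^2_{a\otimes e_l}V+\delta^4\sum_{i,l}\partial^2_{e_i\otimes e_l}V\ge0 .$$
For each splitting of $\nu$ there is therefore a constant positive semidefinite operator $E_j$ on $\mathbb M^{m\times n}$ with
$$\partial^2_{a_j\otimes b_j}V+\operatorname{tr}(E_jD^2V)\ge0\ \text{ everywhere},\qquad\operatorname{tr}E_j\le C\delta(a_j,b_j)^2. \tag{4.7}$$

We realize $\nu$ by a process $Y_t$ starting at $F$. It moves as a standard one-dimensional Brownian motion on the segment of the first splitting until it reaches an endpoint. It then continues on the segment along which that atom is split, and so on. It stops at the time $T$ when it reaches an atom that is not split. Then $Y_T$ has law $\nu$, and the expected time spent in the $j$th splitting is $w_j$.

Let $Z_0=0$, and let $dZ_t=E_j^{1/2}d\mathcal B_t$ during the $j$th splitting, where $\mathcal B$ is a Brownian motion in $\mathbb M^{m\times n}$ independent of $Y$. Given the path of $Y$, the matrix $Z_T$ is a centered Gaussian. Moreover,
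$$\mathbb E|Z_T|^2=\sum_jw_j\operatorname{tr}E_j .$$
By Itô's formula and (4.7), $V(Y_t+Z_t)$, stopped at $T$, is a local submartingale. Its modulus is bounded by $C(1+\sup_{t\le T}|Z_t|)$, which is integrable by Doob's inequality. Hence, by (4.2),
$$Iv(F)\le V(F)\le\mathbb E\,V(Y_T+Z_T)\le\mathbb E\,\tilde f(Y_T+Z'),$$
where $Z'=Z_T+\zeta$ satisfies
$$\mathbb E[Z'\mid Y_T]=0,\qquad\mathbb E|Z'|^2\le C\Big(\sigma^2+\sum_jw_j\delta(a_j,b_j)^2\Big)\le C .$$
Insert (4.1). The linear term has mean zero, and Jensen's inequality completes the proof. $\square$

*Proof of Theorem 3.1.* Let $\sigma=C_1\sigma_h$, so that $C_1\sqrt h\le\sigma\le1$. We first show that, for independent and uniformly distributed $a$ and $b$,
$$\mathbb E\,\delta(a,b)^2\le C\sigma^2. \tag{4.8}$$
Fix $t\in[\sigma,1]$ and put $\xi=t^{1-1/m}/\eta(a,t)$ and $\xi'=t^{1-1/n}/\eta(b,t)$. Lemma 2.4(ii) gives $\mathbb P(\xi>x)\le\min\{1,Cx^{-m}\}\le Cx^{-2}$, and the same final bound holds for $\xi'$. By independence,
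$$\mathbb P(\xi\xi'>x)\le Cx^{-2}\,\mathbb E\min\{x^2,\xi'^2\}\le Cx^{-2}\log(2+x).$$
Let $\kappa=2-\frac1m-\frac1n$. By (4.6), $\delta(a,b)>t$ implies $\xi\xi'>\sigma t^\kappa/(C_1^2h)$.

If $M\ge3$, then $\kappa>1$ and $\sigma^{1+\kappa}\ge C_1^2h$. The last threshold is thus at least $(t/\sigma)^\kappa$, and
$$\int_\sigma^1t\,\mathbb P(\delta(a,b)>t)\,dt\le C\sigma^2\int_1^\infty x^{1-2\kappa}\log(2+x)\,dx\le C\sigma^2 .$$
If $M=2$, then $\kappa=1$ and the threshold equals $t|\log h|/\sigma\le1/h$. In this case
$$\int_\sigma^1t\,\mathbb P(\delta(a,b)>t)\,dt\le\frac{C\sigma^2}{|\log h|}\int_\sigma^1\frac{dt}t\le C\sigma^2 .$$
This proves (4.8).

Now fix a laminate $\nu$ in $B_r$ with barycenter $F$. Its image under $\omega=(P,Q)$ has the same numbers $w_j$ and the directions $Pa_j\otimes Qb_j$. Apply (4.4) and Lemmas 4.1 and 4.2 to this image and to $f\circ\omega^{-1}\in\mathcal F^s(r,1)$. Since $h\le\sigma$, we get
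$$f_k^{h,\omega}(F)\le\int f\,d\nu+Ck^{-s/2}+C\Big(\sigma^2+\sum_jw_j\,\delta(Pa_j,Qb_j)^2\Big)^{s/2}.$$
For each $j$, the vectors $Pa_j$ and $Qb_j$ are independent and uniformly distributed. By Jensen's inequality, (4.8) and (2.1), the last term has expectation at most $C\sigma^s$. This bound does not depend on $\nu$. The theorem follows from Lemma 2.2 and (3.1). $\square$

For laminates of bounded order we can treat each splitting separately. Short steps, which resolve directions poorly, are then needed only near the ends of a segment. For a unit vector $a$ and $K\ge1$ let
$$\alpha(a,K)=\min\big\{\,\big|a-p/|p|\big|:\ p\text{ an integer vector},\ 0<|p|\le K\big\}.$$
Let $\ell$ run through the numbers $1,\frac12,\frac14,\dots$ that are at least $h$, and put
$$\varepsilon_\ell=h+\ell\,\alpha\big(a,\sqrt{\ell/h}\big)+\ell\,\alpha\big(b,\sqrt{\ell/h}\big),\qquad\varepsilon(a,b)=\sum_\ell\varepsilon_\ell .$$

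**LEMMA 4.3.** *Let $f\in\mathcal F^{\rm Lip}(r,1)$. If $X'-X''=T\,a\otimes b$ with $0<T\le2r$ and $|a|=|b|=1$, then for $\lambda\in[0,1]$*
$$Iv(\lambda X'+(1-\lambda)X'')\le\lambda\,Iv(X')+(1-\lambda)\,Iv(X'')+C\varepsilon(a,b).$$

*Proof.* The function $\tilde f$ is globally Lipschitz, and the recursion for $v_k$ preserves Lipschitz bounds. So $Iv$ has Lipschitz constant at most $C$. Let $\varphi(t)$ be $Iv(X''+t\,a\otimes b)$ minus the affine function with the same values at $0$ and $T$.

For each $\ell$, let $p,q$ attain the minima that occur in $\varepsilon_\ell$. Then $|hp\otimes q|\le\ell$, so some positive multiple $R_\ell\in\mathcal D_h$ of $hp\otimes q$ has norm $t_\ell\in[\ell/2,\ell]$. We have $|R_\ell-t_\ell\,a\otimes b|\le\varepsilon_\ell$. By (4.3), $\Delta_{t_\ell}\varphi\ge-C_2\varepsilon_\ell$ for some constant $C_2>0$.

Let $D(t)=\min\{t,T-t\}$ and
$$\Phi(t)=8e^{2r}C_2\sum_\ell\varepsilon_\ell\big(1-e^{-D(t)/\ell}\big).$$
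Each summand is nonnegative and concave on $[0,T]$. Let $t_*$ maximize $\varphi-\Phi$ on $[0,T]$.

Suppose that $D(t_*)\ge2h$, and take the largest admissible $\ell\le D(t_*)$. Then $t_*\pm t_\ell\in[0,T]$ and $D(t_*)\le2r\ell$. Since $D$ lies below an affine function of slope $\pm1$ that agrees with it at $t_*$,
$$\Delta_{t_\ell}\big(1-e^{-D/\ell}\big)(t_*)\le-e^{-2r}\big(2\cosh\tfrac12-2\big)\le-\tfrac14e^{-2r}.$$
Hence $\Delta_{t_\ell}(\varphi-\Phi)(t_*)\ge C_2\varepsilon_\ell>0$, which is impossible at a maximum. So $D(t_*)<2h$ and $\varphi(t_*)\le Ch$. It follows that $\varphi\le\Phi+Ch\le C\varepsilon(a,b)$ on $[0,T]$. $\square$

*Proof of Theorem 3.2(i).* For $0<\delta\le1$, the quadratic form $S(p)=|p|^2-(1+m\delta^2)(a\cdot p)^2$ satisfies $S(a)+\delta^2\operatorname{tr}S<0$. If $\eta(a,\delta)\ge C_1/K$, then Lemma 2.4(i) provides an integer vector $p$ with $|p|\le K$ and $S(p)<0$. This implies $\alpha(a,K)\le\sqrt m\,\delta$. In all cases $\alpha(a,K)\le\sqrt m$. For uniformly distributed $a$, Lemma 2.4(ii) therefore gives
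$$\mathbb E\,\alpha(a,K)\le C\int_0^1\min\{1,K^{-m}\delta^{1-m}\}\,d\delta\le\begin{cases}CK^{-2}\log(2K)&\text{if }M=2,\\ CK^{-M/(M-1)}&\text{if }M\ge3.\end{cases}$$
The same final bound holds for $b$. Setting $K=\sqrt{\ell/h}$ and summing over $\ell$, we find $\mathbb E\,\varepsilon(a,b)\le C\tau_h$.

Let $\nu$ be a laminate in $B_r$ with barycenter $F$ and at most $N-1$ splittings. Apply Lemma 4.3, for the function $f\circ\omega^{-1}$, to each splitting of the image of $\nu$. At the final atoms use $v\le\tilde f$, with an interpolation error of at most $Ch$. By (4.4),
$$f^{h,\omega}(F)\le\int f\,d\nu+Ch+C\sum_j\mu_j\,\varepsilon(Pa_j,Qb_j).$$
Since $\sum_j\mu_j\le N-1$, it remains to take the expectation, then the infimum over $\nu$, and to use (3.1). $\square$

## 5. Examples

Both lower bounds use a function that is slightly concave in one direction, but convex in all directions that deviate enough from it.

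**LEMMA 5.1.** *Let $x_0$ and $z$ be linear maps from $\mathbb M^{m\times n}$ to $\mathbb R$ and to a Euclidean space, respectively. For $0<\sigma\le1$ and $c_0=10^{-4}$ put*
$$\Theta=\max\big\{(\sigma^2+|z|^2)^{1/2}-c_0\sigma x_0^2,\ 2|z|\big\}.$$
*Let $|x_0(R)|\le14$. Then $\Delta_R\Theta(X)\ge-2c_0\sigma x_0(R)^2$. Moreover, $\Delta_R\Theta(X)\ge0$ if $|z(X)|>\sigma$ or $|z(R)|\ge\sigma|x_0(R)|$.*

*Proof.* The second difference of a maximum at $X$ is at least that of a function attaining the maximum at $X$. If $2|z|$ attains it, as it does when $|z(X)|>\sigma$, we are done.

Otherwise $|z(X)|\le\sigma$. The Hessian of $(\sigma^2+|z|^2)^{1/2}$ with respect to $z$ is at least $1/(12\sigma)$ for $|z|\le2\sigma$. Second differences of a convex function increase with the step length. Thus
$$\Delta_R\Theta(X)\ge\frac{\min\{|z(R)|,\sigma\}^2}{12\sigma}-2c_0\sigma x_0(R)^2 .$$
If $|z(R)|\ge\sigma|x_0(R)|$, the minimum is at least $\sigma|x_0(R)|/14$, and the right-hand side is nonnegative. $\square$

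### 5.1. Two compatible wells

*Proof of Theorem 3.2(ii).* By transposition we may assume $m=M$. Let $R_0=e_1\otimes e_1$ and
$$g(X)=|X|^2-1,\qquad f(X)=\max\{\operatorname{dist}(X,\{\pm R_0\}),\,g(X)\}.$$
Then $f=g$ outside $B_2$. The value $f^{rc}(0)=0$ is attained by one splitting.

At most $Ch^{-m/2}$ vectors $p\ne0$ occur in the definition of $\mathcal R_{h,2}$. For each of them, the angle between $P^Tp$ and the line $\mathbb Re_1$ is less than $\sigma$ with probability at most $C\sigma^{m-1}$. Take $\sigma=ch^{m/(2m-2)}$ with $c$ small. With probability at least $1/2$, all these angles are at least $\sigma$. Assume that this event occurs.

Let $x_0=X_{11}$, and let $z$ collect the other entries. Every direction $R=P^Tp\otimes Q^Tq$ used on the rotated grid satisfies $|z(R)|\ge\sigma|x_0(R)|$. By Lemma 5.1, the grid values of $u=\frac12(\Theta-\Theta(R_0))$ are convex on all the visited lines. The function $u$ is $1$-Lipschitz on $B_4$ and vanishes at $\pm R_0$, so $u\le f$ there. The comparison principle gives $f^{h,\omega}(0)\ge u(0)=c_0\sigma/2$. $\square$

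### 5.2. A laminate with many short steps

The laminate in this example takes about $1/\sigma$ steps of length $\sqrt\sigma$ in one direction. The grid resolves that direction to within $\sigma$ only by steps of length at least $h/(4\sigma^2)$. The two lengths are comparable when $\sigma$ is of order $h^{2/5}$.

*Proof of Theorem 3.4.* Let $\sigma=c_1h^{2/5}$ and $\varepsilon=\sqrt\sigma$. The small constant $c_1\le1/60$ is chosen in Step 2; the constants before that choice do not depend on it.

Let $X^\circ$ be the upper left $3\times3$ block of $X$, and let $A=\mathrm{Id}-\sigma e_2\otimes e_1$. Define linear functions $x_0,\dots,x_3$ and $z=(z_1,\dots,z_5)$ of $X$ by
$$AX^\circ A^T=\begin{pmatrix}x_0&z_1&x_2\\ z_2&x_1&x_2+z_3\\ x_3&x_3+z_4&z_5\end{pmatrix},$$
and put $y_i=x_i-\varepsilon x_0$ for $i=1,2,3$.

*Step 1: A rank-one convex barrier.* On matrices of rank at most one, the vanishing of the minors gives
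$$\begin{aligned}x_0x_1&=z_1z_2,&x_0x_2&=x_2z_2-x_0z_3,&x_0x_3&=x_3z_1-x_0z_4,\\ x_1x_2&=x_2z_1+z_1z_3,&x_1x_3&=x_3z_2+z_2z_4,&x_2x_3&=-x_2z_4+z_1z_5 .\end{aligned} \tag{5.1}$$
Let $1\le i<j\le3$. Expand $y_iy_j$, insert (5.1), and then substitute $x_i=y_i+\varepsilon x_0$ and $x_j=y_j+\varepsilon x_0$. On such matrices this gives
$$y_iy_j=\varepsilon^2x_0^2+y_i\zeta+y_j\zeta'+\varepsilon x_0\zeta''+O(|z|^2),$$
where $\zeta,\zeta',\zeta''$ are linear forms in $z$. All coefficients are bounded independently of $\varepsilon$. Put $y_{ij}=y_i-\zeta'$ and $y_{ji}=y_j-\zeta$. By Young's inequality there is an absolute constant $K$ such that $|y_{ij}-y_i|\le K|z|$ everywhere and
$$2\,y_{ij}(R)\,y_{ji}(R)\ge\sigma x_0(R)^2-K|z(R)|^2\qquad\text{if }\operatorname{rank}R\le1, \tag{5.2}$$
for all $i\ne j$. With $t^+=\max\{t,0\}$, define
$$H=3K|z|^2+\sum_{i<j}\Big[(y_{ij}-\sigma)^+(y_{ji}-\sigma)^++(-y_{ij}-\sigma)^+(-y_{ji}-\sigma)^+\Big].$$

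If $\alpha,\beta$ are affine functions of one variable, the derivative of $\alpha^+\beta^+$ can only jump upward. Thus $(\alpha^+\beta^+)''\ge2\alpha'\beta'\,1_{\{\alpha>0,\,\beta>0\}}$ as measures. By (5.2), on every rank-one line
$$\frac{d^2}{dt^2}H(X+tR)\ge\sigma x_0(R)^2\,1_U(X+tR), \tag{5.3}$$
where $U$ is the set on which at least one of the six products is positive. In particular, $H$ is rank-one convex. If $\bar y$ denotes the median of $y_1,y_2,y_3$, then
$$\{|\bar y|>\sigma+K|z|\}\subset U. \tag{5.4}$$

*Step 2: Convexity on the grid.* Let $u=H+\Theta$, with $\Theta$ from Lemma 5.1. We show that $\Delta_Ru(G)\ge0$ whenever $G,G\pm R\in\mathcal G(h,14)$ and $\operatorname{rank}R=1$. We have $|x_0(R)|=|R_{11}|\le14$. By Lemma 5.1 and (5.3), only the case
$$|z(G)|\le\sigma,\qquad|z(R)|<\sigma|x_0(R)|$$
needs attention.

Write $R=hp\otimes q$ with integer vectors $p,q$. Then
$$x_0(R)=hp_1q_1,\qquad z_1(R)=hp_1(q_2-\sigma q_1),\qquad z_2(R)=h(p_2-\sigma p_1)q_1 .$$
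Hence $|p_2-\sigma p_1|<\sigma|p_1|$, which forces $1\le|p_2|<2\sigma|p_1|$. The same holds for $q$, and so
$$|x_0(R)|>\frac h{4\sigma^2}.$$
The first row of (5.1) gives $|x_i(R)|\le2|z(R)|\le\frac\varepsilon2|x_0(R)|$ for $i=1,2,3$. Along $G+tR$ the slopes of $y_1,y_2,y_3$ therefore have a common sign, and their moduli are at least
$$\tfrac\varepsilon2|x_0(R)|\ge\frac h{8\sigma^{3/2}}.$$
So $\bar y$ is monotone along this line, with at least the same speed.

For $|t|\le1$ we have $|z(G+tR)|\le15\sigma$. By (5.4), those $t\in[-1,1]$ with $G+tR\notin U$ lie in an interval of length at most $C\sigma^{5/2}/h=Cc_1^{5/2}$. Choose $c_1$ so that this is at most $1/2$. Integrating (5.3) against $(1-|t|)^+$ gives $\Delta_RH(G)\ge\frac12\sigma x_0(R)^2$. Hence
$$\Delta_Ru(G)\ge(\tfrac12-2c_0)\,\sigma x_0(R)^2\ge0 .$$

*Step 3: The laminate.* Consider matrices that vanish outside the upper left block and have $z=0$. Changing just one of $x_0,\dots,x_3$ is a rank-one move. Start at $0$ and repeat the following cycle, which begins at a point with $y=0$.

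1. Change $x_0$ by $\pm\varepsilon$ with equal probabilities. Now $y_1=y_2=y_3=\mp\sigma$.
2. For $i=1,2,3$ in turn, split along $x_i$. With probability $\sigma$, move to $y_i=\mp1$ and stop the whole process. Otherwise move to $y_i=0$.
3. Stop if $|x_0|\ge1$ or if $n_0=\lfloor1/(6\sigma)\rfloor$ cycles have been completed.

Every move has mean zero, so the final distribution $\nu$ is a laminate with barycenter $0$. On its support $|x_i|\le2$ for $i=0,\dots,3$, and hence $|X|\le(1+\sigma)^2\sqrt{24}\le6$. At each atom at most one of the numbers $|y_i|$ exceeds $\sigma$. Thus $H=0$ and $u=\sigma(1-c_0x_0^2)$ there.

Let $\mathcal N$ be the number of cycles begun. Then $\int x_0^2\,d\nu=\sigma\,\mathbb E\mathcal N\le1/6$. So the process ends with $|x_0|\ge1$ with probability at most $1/6$. It stops in the second stage of some cycle with probability at most $3\sigma n_0\le1/2$. Consequently $\mathbb P(\mathcal N=n_0)\ge1/3$, and $\int x_0^2\,d\nu\ge\sigma n_0/3\ge1/20$. Since $u(0)=\sigma$,
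$$\int u\,d\nu\le u(0)-c_0\sigma/20 . \tag{5.5}$$

*Step 4: Conclusion.* We have $0\le u\le C(1+|X|^2)$, and $u$ is Lipschitz on $B_{28}$, with constants independent of $h$. Let $g=C_3(|X|^2-36)$, where $C_3$ is so large that $g\ge u$ outside $B_7$. Then $f=\max\{u,g\}$ belongs to $\mathcal F^{\rm Lip}(7,L)$ with $L$ independent of $h$. By Step 2, its restriction to $\mathcal G(h,14)$ is convex on every rank-one line. Since $f=u$ on $B_6$, (5.5) gives
$$f^h(0)-f^{rc}(0)\ge u(0)-\int u\,d\nu\ge\frac{c_0c_1}{20}\,h^{2/5}.\qquad\square$$

### 5.3. What are the optimal exponents for arbitrary laminates?

For the class $\mathcal F^{\rm Lip}$ and $m,n\ge3$, the worst-case exponent on a fixed grid lies between $1/3$ and $2/5$. We do not know its value, nor whether the exponent in Theorem 3.1 is optimal. The construction in section 5.2 needs four rank-one directions and further transversal variables, so it does not fit into $\mathbb M^{2\times2}$. It remains open whether the exponent $1/2$ can be reached there without rotating the grid.
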